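# Threshold Rules in Public Debt Smoothing: Optimality, Failure and a Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brachetta and Ceci solve a debt smoothing problem with quadratic cost and no stochastic factor by a threshold rule. We determine how far this result extends within their model. We assume that the factor is nondegenerate, mean reverting and not perfectly correlated with GDP, and that the cost is a smooth single-well function of the debt-to-GDP ratio alone. First, a threshold rule is optimal in every such economy if and only if the cost is convex in a power, or in the logarithm, of the debt ratio. Second, suppose that the factor has any effect on the range of attainable debt growth rates. Then there is a single-well cost whose optimal policy has infinitely many thresholds at one state of the economy. Third, some threshold rule always costs at most twice the optimum from all initial states simultaneously, and the constant two in this statement cannot be lowered.

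***Keywords:*** Optimal stochastic control; debt smoothing; threshold policy; quasi-convexity.

***JEL Classification codes:*** C61, E62, H63.

## 1. Introduction

Fiscal rules are usually written in terms of a threshold: the government works to lower its debt when the debt-to-GDP ratio exceeds a given level. Stochastic control supports this practice. Debt ceilings and bands are shown to be optimal in [4, 5, 7, 8], always under a convex cost of holding debt.

Brachetta and Ceci [3] introduce a model in which the primary balance also acts on GDP growth, while a stochastic factor $Z$ drives interest and growth rates. In their debt smoothing problem the government tries to keep the debt ratio near a target $\bar x$. They obtain an optimal threshold rule [3, Proposition 7.2 and Remark 7.1] under two restrictions: the cost is $(x-\bar x)^2$, and the factor is switched off. The economic motivation, however, only requires a *single-well* cost, one that grows as debt moves away from the target. We ask what survives when both restrictions are removed.

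Related questions have a long history. The problem without a factor is a version of the bounded-velocity follower problem of [2]. In inventory theory, threshold-type policies are optimal for quasi-convex costs with independent demands [6, 17], and for convex costs in a Markov environment [16]. Averaging is known to destroy unimodality in general [11], and there are examples where parabolic and elliptic equations do so [10, 12]. Policies with several thresholds have been found for particular data in other control problems [13]. We do not know of an earlier result which identifies exactly the environments where thresholds fail, or which gives the exact worst-case loss from using them anyway.

Our contributions are the following. All are proved under Assumption 2.1, for costs that depend only on the debt ratio and satisfy the growth and discount conditions of [3].

1. A single-well cost yields an optimal threshold rule in every economy if and only if it is convex in $x^p$ for some $p\ne0$, or in $\log x$ (Theorem 5.1).
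2. An economy yields an optimal threshold rule for every single-well cost if and only if the factor has no effect on the attainable debt growth rates. In *every* other economy, however weak the effect, some single-well cost requires infinitely many thresholds (Theorem 6.1).
3. Some threshold rule is within a factor two of the optimum from all initial states (Theorem 7.1). No smaller constant is possible, even if the rule has to serve only two initial states (Theorem 7.2).

Two ideas have antecedents elsewhere. The condition in Theorem 5.1 is the signed-ratio monotonicity of Quah and Strulovici [15], applied to the translates of one function. The rule in Theorem 7.1 balances the cost of too much debt against the cost of too little. This is in the spirit of the dual-balancing policies of Levi, Pál, Roundy and Shmoys [14], who obtain a factor two for inventory models with linear holding and backlogging costs.

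Sections 2 and 3 describe the model and the problem, and Section 4 collects properties of the value function. Sections 5, 6 and 7 prove the three results in order.

## 2. Model formulation

We work on a filtered probability space satisfying the usual conditions, with Brownian motions $W,W^Z$ of correlation $\rho$. As in [3], the debt ratio and the factor follow
$$dX_t=X_t\big[(r(Z_t)-g(Z_t,u_t)-u_t)\,dt+\sigma\,dW_t\big],\qquad dZ_t=b_Z(Z_t)\,dt+\sigma_Z(Z_t)\,dW^Z_t .$$
Here $\sigma>0$, $r>0$ is the interest rate and $g$ is the GDP growth rate. The fiscal policy $u$ belongs to the set $\mathcal U$ of predictable processes with values in $[-U_1,U_2]$.

The process $Y=\log X$ satisfies
$$dY_t=\mu(Z_t,u_t)\,dt+\sigma\,dW_t,\qquad \mu(z,u)=r(z)-g(z,u)-u-\tfrac12\sigma^2 .$$
Let $\mu_-(z)$ and $\mu_+(z)$ be the minimum and maximum of $\mu(z,\cdot)$, attained at measurable selections $u_-(z)$ and $u_+(z)$.

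**Assumption 2.1.**

- $b_Z$ and $\sigma_Z$ are Lipschitz, $0<\inf\sigma_Z\le\sup\sigma_Z<\infty$, and $|\rho|<1$.
- $\operatorname{sgn}(z)\,b_Z(z)\to-\infty$ as $|z|\to\infty$.
- $r$ and $g$ are bounded, continuous, and Lipschitz in $z$ uniformly in $u$.
- The set $\{z:\mu_-(z)<\mu_+(z)\}$ is dense.

An *economy* is a choice of coefficients satisfying Assumption 2.1, together with a discount rate $\lambda>0$. Ornstein–Uhlenbeck factors are allowed.

**Remark 2.1.** Every predictable process $\beta_t\in[\mu_-(Z_t),\mu_+(Z_t)]$ is the drift of $Y$ under some $u\in\mathcal U$. Indeed, take for $u_t$ the smallest solution of $\mu(Z_t,u)=\beta_t$.

**Example 2.1.** Let $g(z,u)=g_0(z)-\alpha u$ with $\alpha\neq1$. Then $u_-$ is the maximum surplus if $\alpha<1$ and the maximum deficit if $\alpha>1$. The functions $\mu_\pm$ are constant exactly when $r-g_0$ is constant.

**Example 2.2.** Let $j,k\ge0$ be smooth with compact support in $(0,1)$, and let $0<\varepsilon\le1$. Take
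$$dZ_t=-Z_t\,dt+\varepsilon\,dW^Z_t,\quad \rho=0,\quad \sigma=r=\varepsilon,\quad U_1=U_2=1,\quad g(z,u)=j(z)-(1+\varepsilon+k(z))u .$$
Then $\mu(z,u)=\varepsilon-\varepsilon^2/2-j(z)+(\varepsilon+k(z))u$. If $Z_0=1$ and $\varepsilon\to0$, then $Z_t\to e^{-t}$ and
$$Y_t=Y_0-\int_0^tj(e^{-s})\,ds+\int_0^tk(e^{-s})u_s\,ds+o(1).\tag{2.1}$$
The error tends to zero in probability, uniformly on bounded time intervals and uniformly in $u$. Thus $j$ describes a foreseeable boom, and $k$ a period in which fiscal policy is effective.

## 3. Problem formulation

Let $\bar r$ be an upper bound for $r$ and $\bar g_1<0$ a lower bound for $g$. By [3, Remark 2.1], for all $u\in\mathcal U$ and $m>0$,
$$\mathbb E[X_t^m]\le X_0^me^{\lambda_mt},\qquad \lambda_m=m(\bar r-\bar g_1+U_1)+\tfrac12m(m-1)\sigma^2 .\tag{3.1}$$

**Definition 3.1.** A *single-well cost* with target $\bar x$ is a $C^2$ function $f:(0,\infty)\to[0,\infty)$ which is nonincreasing on $(0,\bar x]$, nondecreasing on $[\bar x,\infty)$, and constant on neither. As in [3], we require $f(x)\le C(1+x^m)$ and $\lambda>\lambda_m$ for some $m>0$.

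Bounded costs meet the last requirement in every economy, since $\lambda_m\to0$ as $m\to0$.

We write $F(y)=f(e^y)$ and $\bar y=\log\bar x$. For $(Y_0,Z_0)=(y,z)$ we set
$$J_F(y,z,u)=\mathbb E\int_0^\infty e^{-\lambda t}F(Y_t)\,dt,\qquad V_F(y,z)=\inf_{u\in\mathcal U}J_F(y,z,u).$$
We use the same notation for the larger class $\mathcal C$ of locally Lipschitz $F$ such that $|F(y)|\le C(1+|y|+e^{my})$ for some $m>0$ with $\lambda>\lambda_m$. The map $F\mapsto V_F$ is monotone, and
$$\|V_F-V_G\|_\infty\le\|F-G\|_\infty/\lambda.\tag{3.2}$$

**Definition 3.2.** Given a measurable $\xi:\mathbb R\to[-\infty,\infty]$, the *threshold rule* $u^\xi$ applies $u_+(Z_t)$ when $Y_t\le\xi(Z_t)$, and $u_-(Z_t)$ when $Y_t>\xi(Z_t)$.

The threshold may depend on the state of the economy in an arbitrary way. Since the diffusion is nondegenerate, every measurable feedback yields a unique strong solution [1, Section 2.2], and hence an element of $\mathcal U$.

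## 4. Properties of the value function

Define
$$\mathcal Aw=\tfrac12\sigma^2w_{yy}+\rho\sigma\sigma_Zw_{yz}+\tfrac12\sigma_Z^2w_{zz}+b_Zw_z,\qquad H(z,q)=\min\{\mu_-(z)q,\ \mu_+(z)q\},$$
and $\mathcal Gw=\lambda w-\mathcal Aw-H(z,w_y)$.

Let $\bar\mu=\sup|\mu|$. Let $\mathcal M$ be the family of linear operators $Mw=\lambda w-\mathcal Aw-\beta(y,z)w_y$ with $\beta$ measurable and $|\beta|\le\bar\mu$. For any $C^2$ functions $w_1,w_2$ there is $M\in\mathcal M$ such that
$$\mathcal Gw_1-\mathcal Gw_2=M(w_1-w_2).\tag{4.1}$$
In particular, taking $w_2=0$ gives $\mathcal Gw_1=Mw_1$. We use the following standard facts about $C^2$ functions and $M\in\mathcal M$.

**(E1) Comparison.** Let $D$ be the plane or a half-plane. If $w$ is bounded below, $Mw\ge0$ in $D$ and $w\ge0$ on $\partial D$, then $w\ge0$. To see this, note that $\Theta=C+\sqrt{1+y^2}+\sqrt{1+z^2}$ satisfies $M\Theta>0$ for large $C$. So $w+\eta\Theta$ has no negative minimum for any $\eta>0$.

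**(E2) Strong maximum principle.** If $w\ge0$ and $Mw\ge0$ on a connected open set, then $w>0$ or $w\equiv0$ there [9, Theorem 3.5].

**(E3) Harnack inequality.** If $Mw=0$ and $w\ge-1$ on a ball, and $w=1$ at its centre, then $w\le C$ on the concentric ball of half the radius. The constant depends on the ball but not on $w$ or $M$ [9, Theorems 9.20 and 9.22].

**(E4) Compactness.** Let $\mathcal Gw_n=F_n$, with $w_n$ locally uniformly bounded and $F_n$ locally bounded in Lipschitz norm. Then a subsequence of $w_n$ converges in $C^2_{\rm loc}$, by the interior $L^p$ and Schauder estimates [9, Theorems 9.11 and 6.2].

**Proposition 4.1.** *For $F\in\mathcal C$, the function $V=V_F$ is $C^2$ and solves $\mathcal GV=F$. For every $u\in\mathcal U$,*
$$J_F(y,z,u)-V(y,z)=\mathbb E\int_0^\infty e^{-\lambda t}\big[\mu(Z_t,u_t)V_y(Y_t,Z_t)-H(Z_t,V_y(Y_t,Z_t))\big]dt.\tag{4.2}$$

*Proof.* For bounded $F$, the first statement is the classical theorem on discounted control of nondegenerate diffusions: the value function is the unique bounded $C^2$ solution of the HJB equation [1, Section 3.5].

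In general, truncate $F$ at $\pm n$. Since $\lambda>\lambda_{m'}$ for some $m'>m$, (3.1) shows that the truncated objectives converge uniformly in $u$ and locally uniformly in $(y,z)$. So the value functions converge, and (E4) applies.

Finally, $|V|\le C(1+|y|+e^{my})$. Itô's formula, localization and (3.1) then give (4.2). ∎

**Proposition 4.2.** *For $F\in\mathcal C$ the following are equivalent:*

*(a) $V_F(\cdot,z)$ is quasi-convex for every $z$;*

*(b) some threshold rule is optimal from every initial state;*

*(c) some threshold rule is optimal from some initial state.*

*Proof.* Write $V=V_F$. Under (a), set $\xi(z)=\inf\{y:V_y(y,z)>0\}$. Then $V_y\le0$ for $y\le\xi(z)$ and $V_y\ge0$ for $y>\xi(z)$. The integrand in (4.2) therefore vanishes for $u^\xi$, which gives (b). Clearly (b) implies (c).

Suppose (a) fails. Then there are open intervals $I_1,I_2,O$, with $I_1$ strictly to the left of $I_2$, such that $V_y>0$ on $I_1\times O$, $V_y<0$ on $I_2\times O$, and $\mu_-<\mu_+$ on $O$. For each $z\in O$, a threshold rule chooses the wrong drift on all of $I_1$ or on all of $I_2$. Hence the integrand in (4.2) is positive on a set of states of positive Lebesgue measure.

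This set has positive probability at each $t>0$. Indeed, apply Girsanov's theorem to the component of $W$ independent of $W^Z$ to remove the drift of $Y$. Then $Y_t$ is a nondegenerate Gaussian variable given $W^Z$, and $Z_t$ has a positive density. So (c) fails. ∎

When these conditions hold we say that the *threshold property* holds.

Call $F$ *$p$-convex* if it is a convex function of $e^{py}=x^p$ when $p\ne0$, or of $y$ when $p=0$. Such functions are quasi-convex.

**Proposition 4.3.** *If $F\in\mathcal C$ is $p$-convex, then so is $V_F(\cdot,z)$ for every $z$. In particular, the threshold property holds.*

*Proof.* Let $Y^0,Y^1$ be the paths under policies $u^0,u^1$ from $(y_0,z)$ and $(y_1,z)$, and let $\theta\in[0,1]$. Define $Y$ by
$$e^{pY}=\theta e^{pY^0}+(1-\theta)e^{pY^1},$$
or by $Y=\theta Y^0+(1-\theta)Y^1$ if $p=0$. Then $Y-\sigma W$ is absolutely continuous with derivative
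$$w_t\,\mu(Z_t,u^0_t)+(1-w_t)\,\mu(Z_t,u^1_t),\qquad w_t=\theta e^{p(Y^0_t-Y_t)}\in[0,1].$$
By Remark 2.1, $Y$ is the path of an admissible policy. Moreover $F(Y)\le\theta F(Y^0)+(1-\theta)F(Y^1)$. Integrate, and take the infimum over $u^0$ and $u^1$. ∎

**Remark 4.1.** The convexity proof in [3, Proposition 4.4] uses one control that is optimal for two different initial debts. Averaging the paths avoids this requirement.

## 5. Characterization of the costs with the threshold property

**Theorem 5.1.** *For a single-well cost $f$ with $f\le C(1+x^m)$, the following are equivalent:*

*(a) the threshold property holds in every economy with $\lambda>\lambda_m$;*

*(b)* $\displaystyle\sup_{\{f'<0\}}\frac{xf''(x)}{f'(x)}\le\inf_{\{f'>0\}}\frac{xf''(x)}{f'(x)}$;

*(c) $F$ is $p$-convex for some $p\in\mathbb R$.*

*Proof.* Proposition 4.3 shows that (c) implies (a). For the other implications, note that $F''/F'=1+xf''/f'$.

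Assume (a). Fix $s>0$, $\theta\in(0,1)$ and $\lambda>4m+m^2/2$, and define $t_1$ by $1-e^{-\lambda t_1}=\theta$. Consider Example 2.2 with $k=0$, where $t\mapsto j(e^{-t})$ is supported in $(t_1,t_1+\eta)$ and has integral $s$. Taking $\bar r=1$ and $\bar g_1=-2$, we have $\lambda_{m'}\le4m'+m'^2/2$ for all $m'>0$. So (a) applies, and (3.1) with $m'$ slightly above $m$ gives uniform integrability.

Let $\varepsilon\to0$ and then $\eta\to0$. By (2.1),
$$\lambda V_F(y,1)\longrightarrow\theta F(y)+(1-\theta)F(y-s).$$
The limit is therefore quasi-convex, and so it has no strict local maximum.

Now let $F'(a)>0>F'(b)$, so that $a>b$. Choose $s=a-b$, and choose $\theta$ with $\theta F'(a)=-(1-\theta)F'(b)$. Then $a$ is a critical point of the limit, whence $\theta F''(a)+(1-\theta)F''(b)\ge0$. Dividing by $\theta F'(a)$ gives $F''(a)/F'(a)\ge F''(b)/F'(b)$. This is (b).

Assume (b). Both sets in (b) are nonempty, so there is a real $p$ with $F''\ge pF'$ wherever $F'\ne0$. Where $F'=0$ we have $F''\ge0$, since $F$ has no strict local maximum. Thus $F''\ge pF'$ everywhere, which is $p$-convexity. ∎

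**Example 5.1.** The costs $(x-\bar x)^2$, $\log^2(x/\bar x)$ and $(1-\bar x/x)^2$ are $p$-convex with $p=1$, $0$ and $-1$ respectively. Of these, only the first is bounded near $x=0$ as Definition 3.1 requires. The cost $(x^{1/4}-\bar x^{1/4})^2$ satisfies Definition 3.1 and is $\frac14$-convex, although it is not convex in $x$. The cost $\log(1+(x-\bar x)^2)$ violates (b), because $xf''/f'$ tends to $0$ as $x\to0$ and to $-1$ as $x\to\infty$. No bounded single-well cost satisfies (c).

## 6. The optimal fiscal policy: one threshold or infinitely many

The economies used in Theorem 5.1 were designed to defeat a given cost. We now fix an arbitrary economy and vary the cost.

The idea is that a small upward step in the cost, placed far from the target, can create a new threshold. If its height is tuned correctly, it also leaves room to repeat the operation further out. We first prove two lemmas.

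### 6.1. Two lemmas

A *step* is a smooth nonincreasing function $\chi$ which equals $1$ near $-\infty$ and vanishes on a neighbourhood of $[0,\infty)$. Let $A_t=\int_0^t\mu_+(Z_s)\,ds+\sigma W_t$. For bounded $\varphi$ and $Z_0=z$, put
$$\mathcal R\varphi(y,z)=\mathbb E\int_0^\infty e^{-\lambda t}\varphi(y+A_t,Z_t)\,dt .$$

**Lemma 6.1.** *If $\mu_+$ is not constant, there are steps $\chi_1,\chi_2$ such that $\mathcal R\chi_1$ and $\mathcal R\chi_2$ are not proportional on the half-plane $\{y>0\}$.*

*Proof.* Suppose that all the positive functions $\mathcal R\chi$ are proportional there. Left translates of steps are steps, so $\mathcal R\chi(y+t,z)=c(t)\,\mathcal R\chi(y,z)$ for $y>0$ and $t\ge0$. The function $c(t)$ is continuous, multiplicative, independent of $\chi$, and tends to zero. Hence there is $\nu>0$ such that, for every step,
$$\mathcal R\chi(y,z)=\mathcal R\chi(0,z)\,e^{-\nu y}\qquad(y\ge0).$$

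Define $c_0$ by $\lambda-\frac12\sigma^2\nu^2+c_0\nu=0$, and let $D=\lambda-\frac12\sigma^2\partial_{yy}-c_0\partial_y$. Then $\mathcal R(D\chi)=D(\mathcal R\chi)=0$ for $y\ge0$. Put $\phi=\mu_+-c_0$ and $\omega=-\chi'$. Dynkin's formula gives
$$\chi=\mathcal R(D\chi)+Q,\qquad Q:=\mathcal R[\phi(z)\omega(y)].$$
Therefore $Q=0$ on $\{y\ge0\}$.

Let $A^*_t=\max_{s\le t}A_s$. The strong Markov property at the first time $y+A$ enters $[0,\infty)$ now gives, for all $y$,
$$Q(y,z)=\mathbb E\int_0^\infty e^{-\lambda t}\,\mathbf 1_{\{y+A_t^*<0\}}\,\phi(Z_t)\,\omega(y+A_t)\,dt .$$
Choose $\omega$ supported in $(-\eta,0)$. The integrand then vanishes unless $A_t^*-A_t<\eta$. Integrating both expressions for $Q$ over $y\in\mathbb R$ and using $\int\omega=1$, we find
$$\Big|\,\mathbb E\int_0^\infty e^{-\lambda t}\phi(Z_t)\,dt\,\Big|\le\|\phi\|_\infty\int_0^\infty e^{-\lambda t}\,\mathbb P(A_t^*-A_t<\eta)\,dt .$$
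By Girsanov's theorem $\mathbb P(A^*_t=A_t)=0$ for $t>0$, so the right side tends to zero with $\eta$. Thus the left side vanishes for every $z$. The resolvent of $Z$ is injective on bounded continuous functions, so $\mu_+\equiv c_0$. ∎

Next we construct a subsolution common to all $M\in\mathcal M$. Fix $\gamma>0$ with $\frac12\sigma^2\gamma^2-\bar\mu\gamma-\lambda\ge1$, so that $Me^{-\gamma y}\le-e^{-\gamma y}$. For $\Psi=e^{-(\gamma+1)y}\cosh z$ we have
$$M\Psi/\Psi\ge-b_Z(z)\tanh z-C,$$
which is positive for large $|z|$. Hence $M\Psi\ge-C'e^{-(\gamma+1)y}$ for some $C'\ge2$. With $\kappa=1/C'$, the function
$$S(y,z)=e^{-\gamma y}\big(1-\kappa e^{-y}\cosh z\big)$$
satisfies $MS\le0$ on $\{y\ge0\}$ for every $M\in\mathcal M$.

**Definition 6.1.** Let $F$ be smooth, bounded and constant near $+\infty$, and put $h_F=V_F-F(\infty)/\lambda$. We call $F$ *good* if there are $\ell\in\mathbb R$ and $\delta>0$ such that $F$ is constant on $[\ell,\infty)$ and $h_F(\ell,z)\ge\delta(1-\kappa\cosh z)$ for all $z$.

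Let $I$ be the compact interval $\{\kappa\cosh z\le2\}$. The inequality in Definition 6.1 holds whenever
$$h_F(\ell,z)\ge\delta\ \text{ on } I,\qquad h_F(\ell,z)\ge-\tfrac12\delta\kappa\cosh z\ \text{ outside } I.\tag{6.1}$$
The second condition holds in particular at points where $h_F(\ell,z)\ge-\delta$.

**Lemma 6.2.** *Let $F$ be good, with constants $\ell,\delta$.*

*(i) $h_F(y,z)\ge\delta S(y-\ell,z)$ for $y\ge\ell$. For each $z$, $h_F(y,z)$ is positive for large $y$ and tends to $0$ as $y\to\infty$.*

*(ii) If $G$ is smooth, bounded and constant near $+\infty$, then $F+\eta G$ is good for all small $\eta>0$.*

*Proof.* On $\{y>\ell\}$ we have $Mh_F=0$ for some $M\in\mathcal M$. So (E1) gives the inequality in (i), and positivity for large $y$ follows. The limit is zero by dominated convergence, because $Y_t\ge y-\bar\mu t+\sigma W_t$ under every policy.

For (ii), take $\ell'\ge\ell+1$ such that $G$ is constant on $[\ell',\infty)$, and let $\delta'=\frac12\delta e^{-\gamma(\ell'-\ell)}$. By (i),
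$$h_F(\ell',z)\ge2\delta'(1-\kappa e^{-1}\cosh z)\ge\delta'(1-\kappa\cosh z)+\delta'.$$
The claim follows from (3.2). ∎

### 6.2. Adding one threshold

Fix a dense sequence $(z_i)$ in $\{\mu_-<\mu_+\}$. In the next proposition it is essential that $N$ does not depend on $F$.

**Proposition 6.1.** *Suppose $\mu_+$ is not constant. There is an integer $N$ with the following property. For every good $F$, every $L\in\mathbb R$ and every $\eta>0$, there is a smooth nondecreasing $G$, vanishing on $(-\infty,L]$ and bounded by $\eta$, such that $F+G$ is good and*
$$V_{F+G}(a,z_i)<V_{F+G}(b,z_i)\quad\text{for some } i\le N \text{ and } L<a<b.\tag{6.2}$$

*Proof.* Suppose not. For each $n$, let $(F_n,L_n,\eta_n)$ be a counterexample to $N=n$, and let $\ell_n,\delta_n$ be the constants of $F_n$.

*Step 1: a limit profile.* By Lemma 6.2, choose $y_n\ge\max\{\ell_n,L_n\}+n$ such that $s_n:=h_{F_n}(y_n,0)\le\eta_n/n$. The same lemma gives $s_n\ge\frac12\delta_ne^{-\gamma(y_n-\ell_n)}$. Put $h_n(y,z)=h_{F_n}(y_n+y,z)/s_n$. Then $h_n(0,0)=1$, and on $\{y>-n\}$,
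$$\mathcal Gh_n=0,\qquad h_n(y,z)\ge-e^{-n}e^{-(\gamma+1)y}\cosh z.\tag{6.3}$$
By (E3) and (E4), a subsequence converges in $C^2_{\rm loc}(\mathbb R^2)$ to a solution $h\ge0$ of $\mathcal Gh=0$ with $h(0,0)=1$. By (E2), $h>0$.

Let $\chi$ be one of the two steps of Lemma 6.1. For $B\ge0$ define
$$G_n^B=s_nB\,\big(1-\chi(\cdot-y_n)\big),\qquad h_n^B(y,z)=h_{F_n+G_n^B}(y_n+y,z)/s_n .$$
Then $\mathcal Gh_n^B=-B\chi$ on $\{y>-n\}$. By monotonicity and (3.2),
$$0\le h_n^{B'}-h_n^{B}\le(B-B')/\lambda\qquad(0\le B'\le B).\tag{6.4}$$
Apply (E4) for rational $B$ and then use (6.4). Along a further subsequence, $h_n^B\to h^B$ locally uniformly for all $B$ and both steps. The limits are $C^2$ by (E4). They satisfy $\mathcal Gh^B=-B\chi$ on $\mathbb R^2$, the bounds (6.4), and $h^0=h$.

*Step 2: what is needed of the limit.* We claim that we reach a contradiction if, for one of the two steps, some $B$ has both of these properties:

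- **(P1)** for some $\delta>0$, $h^B(1,\cdot)>\delta$ on $I$ and $h^B(1,\cdot)>-\delta$ on $\mathbb R$;
- **(P2)** $h^B<0$ somewhere, or $h^B_y>0$ somewhere.

By (6.3) and (6.4), $h_n^B(1,z)\ge-e^{-n}\cosh z-B/\lambda$. For large $n$, this is at least $-\frac12\delta\kappa\cosh z$ outside a fixed compact set. On that compact set we use (P1) and uniform convergence. So (6.1) holds at $\ell=y_n+1$ with constant $s_n\delta$, and $F_n+G_n^B$ is good for large $n$.

Property (P2) is open, so it holds at a point $(y^0,z_i)$. If $h_y^B(y^0,z_i)>0$, then (6.2) holds for large $n$ by convergence. If $h^B(y^0,z_i)<0$, it holds because $h_n^B(y^0,z_i)<0$ while $h_n^B(y,z_i)\to0$ as $y\to\infty$.

For large $n$ we also have $i\le n$, $G_n^B\le\eta_n$, and $G_n^B=0$ on $(-\infty,L_n]$. This contradicts the choice of $F_n$ and proves the claim.

*Step 3: tuning the step.* Take a smooth nonzero $w\ge0$ with compact support in $\{\chi=1\}$, scaled so that $Mw\le\chi$ for all $M\in\mathcal M$. By (4.1) and (E1), $h-h^B\ge Bw$. Together with (6.4), this shows that
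$$\{B\ge0:\ h^B\ge0\text{ on }\mathbb R^2\}=[0,B^*]\quad\text{for some } B^*<\infty .$$
By (E2), on $\{y>0\}$ the function $h^{B^*}$ is either positive or identically zero.

If it is positive, every $B$ slightly larger than $B^*$ satisfies (P1), by (6.4). It satisfies (P2) by the definition of $B^*$.

If it is identically zero, then $B^*>0$. For $B<B^*$, the nonnegative function $h^B-h^{B^*}$ solves $M(h^B-h^{B^*})=(B^*-B)\chi$ for some $M\in\mathcal M$, so it is positive by (E2). Hence $h^B>0$ and (P1) holds. We are done unless $h_y^B\le0$ everywhere for all $B<B^*$.

In that remaining case $h$ and $h^{B^*}$ are both nonincreasing in $y$. Since $H(z,q)=\mu_+(z)q$ for $q\le0$, their bounded difference $d=h-h^{B^*}$ solves
$$\lambda d-\mathcal Ad-\mu_+d_y=B^*\chi .$$
By Itô's formula $d=B^*\mathcal R\chi$, and so $h=B^*\mathcal R\chi$ on $\{y>0\}$. By Lemma 6.1 this cannot happen for both $\chi_1$ and $\chi_2$. ∎

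### 6.3. The dichotomy

**Theorem 6.1.** *Fix an economy.*

*(i) If $\mu_-$ and $\mu_+$ are both constant, every single-well cost has the threshold property.*

*(ii) Otherwise, let $\bar x>0$ and let $K\subset(0,\infty)$ be compact. There is a bounded $C^\infty$ cost $f$ with*
$$f'<0\text{ on }(0,\bar x),\qquad f'>0\text{ on }(\bar x,\infty),\qquad f(x)=(x-\bar x)^2\text{ on }K,$$
*and a state $z^*$ with $\mu_-(z^*)<\mu_+(z^*)$, such that $\partial_yV_F(\cdot,z^*)$ changes sign infinitely often. The optimal feedback at $z^*$ thus alternates infinitely often between $u_-$ and $u_+$, and no threshold rule is optimal from any initial state.*

*Proof.* (i) By the truncation used in Proposition 4.1, we may assume that $F$ is bounded. Then $V=V_F$ is the bounded solution of the one-dimensional HJB equation and does not depend on $z$.

If $V$ is not quasi-convex, there are $y_1<y_2<y_3$ such that $y_2$ is a local maximum and $V(y_2)>\max\{V(y_1),V(y_3)\}$. The equation gives $\lambda V(y_2)\le F(y_2)$. If $y_2\ge\bar y$, then $M(V-V(y_2))=F-\lambda V(y_2)\ge0$ on $\{y>y_2\}$. So (E1) gives $V(y_3)\ge V(y_2)$, a contradiction. The case $y_2\le\bar y$ is symmetric.

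(ii) Assume first that $\mu_+$ is not constant. We may take $K$ to be an interval with $\bar x$ in its interior. Let $\ell_0>1+\max\log K$. Choose a smooth bounded $F^\flat\ge0$ equal to $(e^y-\bar x)^2$ on $\log K$, whose derivative is negative on $(-\infty,\bar y)$, positive on $(\bar y,\ell_0)$, and zero afterwards.

Let $\tilde\chi$ be a translate of a step that vanishes on $[\min\log K,\infty)$. By (E2), $V_{\tilde\chi}>0$. For $F_0=F^\flat+C\tilde\chi$ we have
$$h_{F_0}\ge C\,V_{\tilde\chi}-F^\flat(\infty)/\lambda .$$
For large $C$, (6.1) holds at $\ell_0$ with $\delta=F^\flat(\infty)/\lambda$. So $F_0$ is good.

We define good costs $F_n=F_{n-1}+G_n+\tilde G_n$ recursively. Let $L_n\ge\max\{n,\ell_0\}$ lie to the right of all points marked at earlier stages, and let $\eta_n\le2^{-n}$ be small.

- Take $G_n$ from Proposition 6.1, applied to $(F_{n-1},L_n,\eta_n)$.
- Take $\tilde G_n$ smooth, zero on $(-\infty,\ell_0-1]$, with positive derivative on $(\ell_0-1,\ell_0+n)$, and constant afterwards. By Lemma 6.2(ii) and (3.2), we can scale it so that $\|\tilde G_n\|_{C^n}\le\eta_n$, $F_n$ is good, and (6.2) persists.

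By Lemma 6.2(i), $h_{F_n}(\cdot,z)$ is eventually positive and tends to zero. Together with (6.2), this lets us mark points $L_n<a_n<b_n<c_n$ and an index $i_n\le N$ such that
$$V_{F_n}(b_n,z_{i_n})>\max\{V_{F_n}(a_n,z_{i_n}),\ V_{F_n}(c_n,z_{i_n})\}.\tag{6.5}$$
By (3.2), we can choose the later $\eta$'s so small that (6.5) also holds for $F=\lim F_n$.

The sum $\sum G_n$ is locally finite, and $\sum\tilde G_n$ converges with all derivatives. So $F$ is smooth, bounded and of the required shape. Some index $i\le N$ equals $i_n$ for infinitely many $n$, and we take $z^*=z_i$. The last assertion follows from (4.2) and Proposition 4.2.

If only $\mu_-$ is nonconstant, apply the same construction to $-Y$, whose largest drift is $-\mu_-$. This is legitimate because the argument uses only bounded costs and does not use the particular form of $F$ on $\log K$. ∎

**Remark 6.1.** In Example 2.1, case (ii) occurs as soon as $r-g_0$ is not constant. No condition is needed on the size of its variation, the volatilities, the fiscal margins or the discount rate.

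## 7. The cost of using a threshold rule

A government may prefer a threshold rule even where none is optimal. We now determine how much it can lose.

### 7.1. A guarantee

**Theorem 7.1.** *In any economy, let $f$ be a single-well cost and define*
$$\hat f(x)=\Big|\int_{\bar x}^x\frac{f(s)-f(\bar x)}{s}\,ds\Big| .$$
*There is a threshold rule $\hat u$ which is optimal for the cost $\hat f$ from every initial state. It satisfies*
$$J_F(y,z,\hat u)\le2\,V_F(y,z)\qquad\text{for all }(y,z).$$

*Proof.* Subtracting $f(\bar x)\ge0$ from $f$ only strengthens the claim, so assume $f(\bar x)=0$. The function $\Phi(y)=\operatorname{sgn}(y-\bar y)F(y)$ is continuous and nondecreasing. Hence $\hat F(y)=\hat f(e^y)=\int_{\bar y}^y\Phi$ is convex, and it belongs to $\mathcal C$. Proposition 4.3 provides $\hat u$.

Let $Y$ be the path under $\hat u$, and let $Y'$ be the path under any $u'\in\mathcal U$ from the same state. The difference $\Delta=Y'-Y$ is absolutely continuous, with $\Delta_0=0$. For $0<\eta\le1/n$, the process $Y+\eta\tanh(n\Delta)$ starts at $y$ and has drift
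$$(1-w_t)\,\mu(Z_t,\hat u_t)+w_t\,\mu(Z_t,u_t'),\qquad w_t=\eta n/\cosh^{2}(n\Delta_t)\in[0,1].$$
By Remark 2.1 it is an admissible path, so its $\hat F$-cost is at least that of $Y$. Divide the difference of these costs by $\eta$, let $\eta\to0$, and then let $n\to\infty$. Dominated convergence, justified by (3.1), yields
$$\mathbb E\int_0^\infty e^{-\lambda t}\,\Phi(Y_t)\operatorname{sgn}(Y_t'-Y_t)\,dt\ge0,\tag{7.1}$$
where $\operatorname{sgn}0=0$.

On the other hand, for all real $a,a'$,
$$F(a)+\Phi(a)\operatorname{sgn}(a'-a)\le2F(a').\tag{7.2}$$
This is clear if $a'=a$ or $a=\bar y$. If $a'-a$ and $a-\bar y$ have the same sign, the left side is $2F(a)\le2F(a')$. If they have opposite signs, it is zero.

Integrating (7.2) along $(Y_t,Y_t')$ and using (7.1) gives $J_F(y,z,\hat u)\le2J_F(y,z,u')$. ∎

### 7.2. A matching lower bound

**Theorem 7.2.** *For every $c<2$ and $\lambda>0$ there are an economy as in Example 2.2 and a bounded smooth single-well cost such that every threshold rule satisfies*
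$$J_F(y,1,u^\xi)>c\,V_F(y,1)\qquad\text{for }y=2\text{ or for }y=8 .$$

*Proof.* Let $F$ be smooth and single-well, with $F=0$ on $[-1,1]$ and $F=1$ outside $(-2,2)$. Let $t_1=(\log2)/\lambda$ and $0<\eta<t_1/3$. In Example 2.2 we choose

- $t\mapsto k(e^{-t})$ supported in $(0,\eta)$, with integral $1$;
- $t\mapsto j(e^{-t})$ supported in $(t_1,t_1+\eta)$, with integral $10$.

Below, $o(1)$ refers to $\varepsilon\to0$ with $\eta$ fixed, and is uniform over policies. Put $d=\int_0^\eta k(e^{-t})u_t\,dt\in[-1,1]$. By (2.1),
$$\Big|\lambda J_F(y,1,u)-\tfrac12\,\mathbb E\big[F(y+d)+F(y+d-10)\big]\Big|\le2\lambda\eta+o(1).\tag{7.3}$$
Using $u\equiv-1$ from $y=2$ and $u\equiv1$ from $y=8$, we obtain
$$\lambda V_F(y,1)\le\tfrac12+2\lambda\eta+o(1)\qquad(y=2,8).\tag{7.4}$$

So the lower debt should be reduced and the higher debt increased. A threshold rule cannot do both. To make this precise, let
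$$\varphi=k\,(\mathbf 1_{\{\xi\ge5\}}-\mathbf 1_{\{\xi<5\}}),\qquad \Gamma=\int_0^\eta\varphi(Z_t)\,dt .$$
With probability $1-o(1)$, during $[0,\eta]$ the path from $2$ stays below $5$ and the path from $8$ stays above $5$. The first then uses $u=1$ whenever $\xi(Z_t)\ge5$, and the second uses $u=-1$ whenever $\xi(Z_t)<5$. Their displacements $d_2,d_8$ therefore satisfy, in probability,
$$d_2\ge\Gamma-o(1),\qquad d_8\le\Gamma+o(1).\tag{7.5}$$

It remains to show that the rule cannot use the noise in $Z$ to randomize. For $z>0$ define
$$w(z)=-\frac2{\varepsilon^2}\int_z^\infty\varphi(s)\,e^{(z^2-s^2)/\varepsilon^2}\,ds .$$
This function is locally Lipschitz and solves $\frac12\varepsilon^2w'-zw=\varphi$ almost everywhere. Since $s^2-z^2\ge2z(s-z)$, we have $|w(z)|\le\|k\|_\infty/z$.

Let $\tau$ be the first time $Z$ hits $\zeta=e^{-2\eta}$. From $0\le\mathbb EZ_{\tau\wedge t}\le1-\zeta\,\mathbb E[\tau\wedge t]$ we get $\mathbb E\tau\le1/\zeta$. Itô's formula for a primitive of $w$ gives
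$$\int_0^\tau\varphi(Z_t)\,dt=-\int_\zeta^1w(z)\,dz-\varepsilon\int_0^\tau w(Z_t)\,dW_t^Z .$$
The last term has second moment at most $\varepsilon^2\|k\|_\infty^2/\zeta^3$. With probability $1-o(1)$ we have $\eta<\tau<3\eta$, and then the left side differs from $\Gamma$ by at most $\int_\eta^{3\eta}k(Z_t)\,dt=o(1)$. Hence $\Gamma=\Gamma_0+o(1)$ in probability, uniformly in $\xi$, where $\Gamma_0=-\int_\zeta^1w$ is deterministic.

If $\Gamma_0\ge0$, then (7.5) gives $d_2\ge-o(1)$. If $\Gamma_0<0$, it gives $d_8\le o(1)$. For the corresponding $y$, both terms in the bracket in (7.3) tend to $1$, so
$$\lambda J_F(y,1,u^\xi)\ge1-2\lambda\eta-o(1).$$
Compare this with (7.4), choosing first $\eta$ and then $\varepsilon$ small. ∎

## Conclusions

Under Assumption 2.1, the threshold rule of [3] extends to all single-well costs when the factor does not affect the attainable debt growth rates. It extends to all factors when the cost is convex in a power or in the logarithm of debt. Neither condition can be weakened, and in any economy with an effective factor the optimal policy may need infinitely many thresholds.

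Threshold rules nevertheless remain within a factor two of the optimum. This constant is exact for rules that must serve every initial debt level. We have not determined the best constant when the rule may be tailored to a single initial state.
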